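# Sharp Bounds on Variance Inflation in Randomly Sketched Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a random projection to $m$ dimensions can increase the variance of kernel ridge regression at a test point. For a Gaussian sketch, any kernel and any $t>1$, the ratio of sketched to exact variance at a fixed point exceeds $1+t$ with probability at most $\mathbb P(\chi_m^2/\chi_1^2>t)$. Apart from the added $1$, no rank-$m$ sketch drawn independently of the data does better in the worst case. For the supremum of the ratio over test points, we find the worst-case law exactly. We also show that the variance under a Gaussian sketch concentrates when the spectrum decays slowly near index $m$, and can fail to concentrate when it drops sharply there. The failure occurs for the Gaussian kernel, at suitable extrapolation points.

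## I. INTRODUCTION

A prediction from kernel ridge regression (KRR) is usually reported with its variance, which sets the width of a confidence interval and serves as a score in active learning. On large data sets the prediction itself is often computed from a low-rank approximation. The relevant variance is then that of the approximate predictor.

Common approximations include Nyström sampling [2], [3] and randomized sketches [4]. They are usually viewed as extra regularization, because they can only lower the variance *averaged over the training points* [2], [3]. This fact says nothing about an individual test point.

Liu, Honorio and Cheng [1] studied the pointwise question. They introduced a sketched surrogate $V_2(x)$ for the exact variance $V_1(x)$, and proved $\sup_x|V_1-V_2|\lesssim\sigma^2/(n\lambda)$ under an assumption on the sketch. They left open the concentration of $V_3(x)$, the variance of the sketched predictor of [4], although that is the predictor their active learning algorithm fits.

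We determine how far their guarantee can be carried over to $V_3$. The additive bound holds for every sketch, and its order cannot be improved under their assumption. The informative quantity is therefore the ratio $V_3/V_1$. For Gaussian sketches with $m$ rows we prove the following.

- At a fixed test point, the worst-case ratio has the upper tail of $\chi^2_m/\chi^2_1$, up to a shift by $1$ (Theorem 1).
- The worst-case law of $\sup_xV_3/V_1$ is explicit, and has order $m(n-m)$ (Theorem 2).
- $V_3$ concentrates when a spectral parameter $\nu$ is large, as it is under polynomial decay (Theorem 3).
- If the spectrum drops sharply at index $m$, and $m$ is at least twice the number of eigenvalues above $\lambda$, then the ratio can be of order $m$ with a heavy-tailed limit (Theorem 4).

The lower bounds in Theorems 1 and 2 hold for every rank-$m$ sketch drawn independently of the data.

## II. Preliminaries

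In this section, we fix notation. Let $y_i=f^*(X_i)+\epsilon_i$, $1\le i\le n$, with independent centered noise of variance $\sigma^2$. We condition on the design. The kernel matrix has entries $K_{ij}=K(X_i,X_j)/n$, rank $N$, and nonzero eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_N$. For $\lambda>0$, let $s_\lambda=\#\{j:\hat\mu_j>\lambda\}$.

The vector $k(x)=(K(x,X_i))_{i\le n}$ lies in the range of $K$. We work on this range, in an eigenbasis, and consider only points with $k(x)\neq0$. Put
$$B=K+\lambda I,\qquad A=KB,\qquad H=KB^{-1},$$
with diagonal entries $b_j,a_j,h_j$. The KRR prediction is $w^\top\boldsymbol y/n$, where $w=B^{-1}k(x)$. Its variance is
$$V_1(x)=\frac{\sigma^2}{n^2}\|w\|^2 .$$

Throughout, $Z$ is standard normal, and $\Xi_m=\chi_m^2/\chi_1^2$ is a ratio of independent chi-squared variables. Let $G_1\in\mathbb R^{m\times m}$ and $g\in\mathbb R^m$ be independent and standard Gaussian. The null space of $(G_1,g)$ is a uniformly random line, so
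$$G_1^{-1}g\overset d=g/Z,\qquad \|G_1^{-1}g\|^2\overset d=\Xi_m,\qquad\|G_1^{-1}\|_F^2=O_P(m).\tag{1}$$
The last claim follows from the second. Indeed, given $G_1$, the Paley–Zygmund inequality gives $\|G_1^{-1}g\|^2\ge\|G_1^{-1}\|_F^2/2$ with probability at least $1/12$.

## III. Variance of the Randomly Projected Predictor

In this section, we define the inflation ratio and reduce it to a weighted projection. Let $S\in\mathbb R^{m\times n}$, with $1\le m<N$. We call $S$ *oblivious* if it has rank $m$ almost surely and its law does not depend on the kernel or the design. We call it *Gaussian* if its entries are independent $N(0,1)$ variables. In our eigenbasis, a Gaussian sketch is an $m\times N$ standard Gaussian matrix.

Let $Q=S^\top(SAS^\top)^{-1}S$. The sketched predictor of [4] is $k(x)^\top QK\boldsymbol y/n$. Its variance and inflation ratio are
$$V_3(x)=\frac{\sigma^2}{n^2}\|KQk(x)\|^2,\qquad\mathcal I(x)=\frac{V_3(x)}{V_1(x)}.$$
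The display for $V_3$ in [1] has $Kk(x)$ in place of $k(x)$. We use the actual variance, which equals $V_1$ when there is no sketching.

Suppose $K(x,x)\le1$, and let $\phi=K(x,\cdot)$. With $\Sigma$ the empirical covariance operator,
$$V_1(x)=\frac{\sigma^2}n\langle\phi,\Sigma(\Sigma+\lambda)^{-2}\phi\rangle\le\frac{\sigma^2}{4n\lambda}.$$
The sketched predictor is KRR on a subspace of the RKHS, so $V_3$ obeys the same bound. Hence $|V_1-V_3|\le\sigma^2/(4n\lambda)$ for every $S$.

The surrogate of [1] also behaves well in relative terms. By the Woodbury identity, $V_2=\sigma^2n^{-2}\|(\hat K+\lambda I)^{-1}k(x)\|^2$, where $\hat K=KS^\top(SKS^\top)^{-1}SK$. By the resolvent identity, $\sqrt{V_2/V_1}$ and its reciprocal are at most $1+\|K-\hat K\|/\lambda$.

Assumption 1 of [1] asks that, with high probability, $S/\sqrt m$ have singular values in $[1/2,3/2]$ on the top $s_\lambda$ eigenvectors, and that $SK^{1/2}/\sqrt m$ have norm $O(\sqrt\lambda)$ on the others. It implies $\|K-\hat K\|=O(\lambda)$ by [5, Theorem 9.1]. Thus
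$$V_2(x)\asymp V_1(x)\quad\text{uniformly in }x,\text{ on the event in that assumption.}\tag{2}$$
We will see that (2) fails for $V_3$.

Define
$$\Pi=A^{1/2}QA^{1/2},\qquad P=AQ,\qquad M=KQB=H^{1/2}\Pi H^{-1/2}.$$
Then $\Pi$ is an orthogonal projection, $\mathcal I(x)=\|Mw\|^2/\|w\|^2$, and
$$Pw=\arg\min\{\beta^\top A^{-1}\beta:\ S\beta=Sw\}.\tag{3}$$

**Lemma 1.** *For every $w$,*
$$Mw=(I-H)Pw+H^{1/2}\Pi H^{1/2}w.\tag{4}$$
*Moreover, $\|Mw\|^2\le\|Pw\|^2+\|w\|^2$ and $\|M\|\le\|P\|$.*

*Proof.* Write $M=\lambda KQ+KQK$. Since $\lambda K=(I-H)A$ and $K=H^{1/2}A^{1/2}$, this is (4). The block row $[\,I-H,\ H^{1/2}\,]$ is a contraction, because $(I-H)^2+H\preceq I$. This gives the first inequality.

The second is an interpolation bound in the sense of Donoghue [6]. We have $H=\psi(A)$, where
$$\psi(a)=1-\frac{2\lambda}{\lambda+\sqrt{\lambda^2+4a}}$$
is operator monotone and concave on $[0,\infty)$, with $\psi(0)=0$. For such functions and any contraction $C$, Hansen's inequality [7] states that $C^\top\psi(A)C\preceq\psi(C^\top AC)$.

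Let $\ell=\|P\|^2\ge1$. Since $P=A^{1/2}\Pi A^{-1/2}$, we have $\Pi A\Pi\preceq\ell A$. Therefore
$$\Pi H\Pi\preceq\psi(\Pi A\Pi)\preceq\psi(\ell A)\preceq\ell H,$$
which says $\|M\|^2\le\ell$. ∎

Next, we introduce two measures of the spectrum near index $m$. Let $\gamma>0$ solve $\sum_ja_j/(a_j+\gamma)=m$, and set
$$p_j=\frac{a_j}{a_j+\gamma},\quad q_j=1-p_j,\quad\nu=\sum_jp_jq_j,\quad\Gamma=\Big(\sum_{i\le m}\frac1{a_i}\Big)\Big(\sum_{j>m}a_j\Big).$$
Roughly, $\nu$ counts the directions that the sketch captures only in part, and $\Gamma$ is small when the spectrum drops sharply after $m$. We have
$$\sum_{i\le m}q_i=\sum_{j>m}p_j,\qquad\nu\le\min\{m,\ N-m,\ 2\sqrt\Gamma\},\tag{5}$$
where the last bound uses $q_i\le\gamma/a_i$ and $p_j\le a_j/\gamma$. Also, $(\hat\mu_j/\hat\mu_i)^2\le a_j/a_i\le\hat\mu_j/\hat\mu_i$ for $i\le j$.

Our work is close to three lines of research. First, (3) is a minimum-norm interpolant, and its growth is the double descent peak [8], [9]. The law of $\Xi_m$ for a square Gaussian system is classical. Our contribution is that this case is extremal among all spectra, and that it governs sketched KRR despite the ridge penalty.

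Second, Stewart [10] and Todd [11] showed that $\|P\|$ is bounded over all positive diagonal $A$. For Gaussian $S$, the expected logarithm of that supremum is $O(\min\{m\log N,N\})$ [12]. Here $A$ is fixed before $S$ is drawn, and we obtain the exact extremal law.

Third, the centering in Theorem 3 has the form of the second-order equivalents of [13]. Nonasymptotic equivalents for ridge regression appear in [14], [15], and relative-error bounds for sketched resolvents in [16]. Our error bound depends on the spectrum only through $\nu$, which may be far smaller than $m$.

## IV. Main Results

We begin with a fixed test point.

**Theorem 1.** *(i) Let $S$ be Gaussian. For every kernel and design with $N>m$, every $\lambda>0$, every fixed $x$ and every $t>1$,*
$$\mathbb P\big(\mathcal I(x)>1+t\big)\le\mathbb P(\Xi_m>t)\le\sqrt{\frac{2m}{\pi t}}.$$

*(ii) Let $S$ be oblivious, $n>m$, and $\lambda,t,\varepsilon>0$. For the linear kernel on the unit ball of $\mathbb R^n$, there are a design and a point $x$ such that*
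$$\mathbb P\big(\mathcal I(x)>t\big)\ge\mathbb P(\Xi_m>t)-\varepsilon .$$

Thus the worst-case inflation grows linearly with the projection dimension, and the Gaussian sketch is minimax up to the shift by $1$.

*Proof.* (i) Normalize $\|w\|=1$ and put $\beta=Pw$. By Lemma 1, it suffices to bound $\mathbb P(\|\beta\|^2>t)$.

The vector $Sw$ is independent of $S(I-ww^\top)$. Rotate the rows of $S$, by an orthogonal matrix depending only on $Sw$, so that $Sw=\chi e_1$ with $\chi\sim\chi_m$. This does not change $P$. The first row becomes $\xi=\chi w+g$, with $g\sim N(0,I-ww^\top)$. The other rows form a matrix $S'$ with $S'w=0$. The variables $\chi,g,S'$ are independent, and the constraint in (3) reads
$$\beta\in\ker S',\qquad\xi^\top\beta=\chi .$$

Let $v$ minimize $v^\top A^{-1}v$ over unit vectors in $\ker S'$, and let $f>0$ be the minimum. The vector $\tilde\beta=\chi v/(\xi^\top v)$ is feasible, so
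$$f\|\beta\|^2\le\beta^\top A^{-1}\beta\le\tilde\beta^\top A^{-1}\tilde\beta=f\|\tilde\beta\|^2 .$$
Condition on $S'$, and write $v^\top w=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Then $\xi^\top v=\chi\cos\vartheta+Z\sin\vartheta$. Setting $Z/\chi=\tan\varphi$, we obtain
$$\|\beta\|\le|\cos\vartheta+\sin\vartheta\tan\varphi|^{-1}.$$
The angle $\varphi\in(-\pi/2,\pi/2)$ has density proportional to $\cos^{m-1}\varphi$.

Let $r=t^{-1/2}<1$. The set of $\varphi$ with $|\cos\vartheta+\sin\vartheta\tan\varphi|<r$ is empty if $\sin\vartheta=0$. Otherwise it is an interval, whose length is the angle between the two vectors $(\sin\vartheta,-\cos\vartheta\pm r)$. That angle is
$$\arctan\frac{2r\sin\vartheta}{1-r^2}\le2\arctan r .$$
The density of $\varphi$ is symmetric and nonincreasing in $|\varphi|$, so among intervals of a given length the centered one has the most mass. Hence
$$\mathbb P(\|\beta\|^2>t)\le\mathbb P(|Z|<r\chi)=\mathbb P(\Xi_m>t).$$
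Finally, $\mathbb P(|Z|<r\chi)\le\sqrt{2/\pi}\;r\,\mathbb E\chi\le\sqrt{2m/(\pi t)}$.

(ii) For $0<\delta<1/n$, let $D=\mathrm{diag}(\delta I_m,\delta^2I_{n-m})$. Let $U$ be a Haar orthogonal matrix independent of $S$, and take the rows of $\sqrt n\,UD^{1/2}$ as the design. They lie in the unit ball, and $K=UDU^\top$. In the eigenbasis, $w=\sqrt n\,(D+\lambda I)^{-1}D^{1/2}x$ and the sketch is $SU$.

The matrix $M$ depends on $SU$ only through its row space, which is uniformly distributed. We may therefore replace $SU$ by a Gaussian matrix $(G_1,G_2)$ with $G_1$ square. As $\delta\to0$, we have $B\to\lambda I$ and $a_{m+1}/a_m\to0$. So, almost surely,
$$M=B^{-1}PB\ \longrightarrow\ P^*=\begin{pmatrix}I&G_1^{-1}G_2\\0&0\end{pmatrix}.\tag{6}$$
For $x=e_n$, (1) gives $\mathcal I(x)\to\|P^*e_n\|^2\overset d=\Xi_m$. By Fatou's lemma, the claim holds on average over $U$ for small $\delta$. It therefore holds for some fixed $U$. ∎

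The guarantee in [1] is uniform in $x$. For the uniform ratio, the upper and lower bounds coincide. Let
$$\Lambda_{m,N}=1+\|G_1^{-1}G_2\|^2,$$
where $G_1\in\mathbb R^{m\times m}$ and $G_2\in\mathbb R^{m\times(N-m)}$ are independent standard Gaussian matrices.

**Theorem 2.** *(i) Let $S$ be Gaussian. For every kernel matrix of rank $N>m$ and all $\lambda,t>0$,*
$$\mathbb P\Big(\sup_x\mathcal I(x)>t\Big)\le\mathbb P(\Lambda_{m,N}>t).$$

*(ii) Let $S$ be oblivious, $n>m$, and $\lambda,t,\varepsilon>0$. For the linear kernel on the unit ball of $\mathbb R^n$, there is a design such that*
$$\mathbb P\Big(\sup_x\mathcal I(x)>t\Big)\ge\mathbb P(\Lambda_{m,n}>t)-\varepsilon .$$

The variable $\Lambda_{m,N}$ has order $m(N-m)$ in probability. The upper estimate follows from (1) and the Frobenius norm. The lower one follows from $\|G_1^{-1}G_2\|\ge\|G_1^{-1}\|\chi_{N-m}$, since $\|G_1^{-1}\|^2$ has order $m$ in probability [17].

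*Proof.* For (ii), use the design above. As $x$ ranges over the ball, $w$ takes every direction, so $\sup_x\mathcal I(x)=\|M\|^2$. By (6), this tends to $\|P^*\|^2\overset d=\Lambda_{m,n}$, and we conclude as before.

For (i), Lemma 1 reduces the claim to a bound on $\|P\|$. We prove more: all singular values of $P$ can be coupled to lie below those of the $N\times N$ matrix $P^*$. By continuity, we may assume that $F=A^{-1}$ has distinct entries $0<f_1<\dots<f_N$. Write $P_Fw$ for the minimizer of $\beta^\top F\beta$ subject to $S\beta=Sw$.

In a suitable orthonormal basis, an idempotent $P$ of rank $m$ has the form $\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$. The nonzero squared singular values of $P$ and $I-P$ are the eigenvalues of $I+XX^\top$ and $I+X^\top X$. So an ordering between the singular values of two such idempotents is equivalent to the same ordering for their complements.

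*Step 1: remove the penalty on the first coordinate.* Let $\tilde F=F-f_1I$, which is almost surely positive definite on $\ker S$. Put $\beta=P_Fw$ and $\tilde\beta=P_{\tilde F}w$. The two minimality properties give
$$\beta^\top\tilde F\beta+f_1\|\beta\|^2\le\tilde\beta^\top\tilde F\tilde\beta+f_1\|\tilde\beta\|^2\le\beta^\top\tilde F\beta+f_1\|\tilde\beta\|^2 .$$
Thus $\|P_Fw\|\le\|P_{\tilde F}w\|$ for every $w$. Every singular value of $I-P_F$ is therefore at most the corresponding one of $I-P_{\tilde F}$.

*Step 2: eliminate that coordinate.* As in the Bartlett decomposition, rotate the rows so that
$$S=\begin{pmatrix}\chi&\xi^\top\\0&S'\end{pmatrix},$$
where $\chi\sim\chi_m$ and the standard Gaussian blocks $\xi,S'$ are independent. The first coordinate is unpenalized, so it serves only to satisfy the first constraint. The others solve the problem with sketch $S'$ and penalty $F'=\mathrm{diag}(f_j-f_1)_{j\ge2}$. Let $E'=I-P_{F'}$, with $E'=I$ when $m=1$. Then
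$$I-P_{\tilde F}=\begin{pmatrix}0&-\xi^\top E'/\chi\\0&E'\end{pmatrix}.$$

Let $\Sigma'$ be the diagonal matrix of the $N-m$ nonzero singular values of $E'$, in decreasing order. The nonzero squared singular values of $I-P_{\tilde F}$ are the eigenvalues of
$$\Omega^{1/2}\Sigma'^2\Omega^{1/2},\qquad\Omega=I+\bar\xi\bar\xi^\top/\chi^2.\tag{7}$$
Here $\bar\xi\sim N(0,I_{N-m})$ lists the coordinates of $\xi$ along the left singular vectors of $E'$. The matrix $\Omega$ is independent of $\Sigma'$, and its law does not depend on $F$. Each eigenvalue in (7) is nondecreasing in each entry of $\Sigma'$.

*Step 3: induction.* The matrix $P^*$ corresponds to the penalty $\mathrm{diag}(0_m,I_{N-m})$. It needs no Step 1, and it satisfies (7) with $E'$ the complement of the matrix $P^*$ for $(m-1,N-1)$. For $m=0$, both complements equal the identity. Induction on $m$ with $N-m$ fixed, using the same $\Omega$ in both recursions, gives the coupling. ∎

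We now turn from the worst case to a given spectrum. Define
$$\bar V_3(x)=\frac{\sigma^2}{n^2}\bigg[\sum_jp_j^2w_j^2+\frac1\nu\Big(\sum_jq_j^2b_j^2w_j^2\Big)\Big(\sum_i\frac{p_i^2}{b_i^2}\Big)\bigg].$$

**Theorem 3.** *There is an absolute constant $C$ such that, if $S$ is Gaussian and $\nu\ge C$, then for every fixed $x$,*
$$\Big(\mathbb E\,|V_3(x)-\bar V_3(x)|^2\Big)^{1/2}\le\frac C{\sqrt\nu}\big(V_1(x)+\bar V_3(x)\big).$$
*Moreover, $\bar V_3(x)\le(1+2m/\nu)V_1(x)$.*

The first term of $\bar V_3$ is the expected shrinkage. The second comes from directions that the sketch misses, whose weight is moved onto directions that it keeps. The proof is in the Appendix.

For the opposite regime, put
$$L=\sum_{i\le m}\Big(\frac{\lambda}{\hat\mu_i+\lambda}\Big)^2,\qquad\omega(x)=\frac{\sum_{j>m}w_j^2}{\|w\|^2}.$$
If $m\ge2s_\lambda$, then $m/8\le L\le m$.

**Theorem 4.** *Consider a sequence of problems with Gaussian sketches, in which $m\to\infty$, $m\ge2s_\lambda$, $\Gamma\to0$ and $\omega(x)\to\omega$. Then*
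$$\mathcal I(x)/L\ \xrightarrow{\ d\ }\ \omega/Z^2 .$$

When $\omega>0$, no deterministic normalization makes $V_3(x)$ converge to a positive constant.

*Proof.* Normalize $\|w\|=1$. Use the subscript $+$ for the first $m$ coordinates and $-$ for the rest. Write $S=(G_1,G_2)$ and $T=G_1^{-1}G_2$. By (1), $Tw_-\overset d=\|w_-\|\,g/Z$.

Let $\beta=Pw$ and $\beta^0=(w_++Tw_-,\,0)$. Since $\beta^0$ is feasible in (3),
$$\|A_-^{-1/2}\beta_-\|^2\le\|A_+^{-1/2}(w_++Tw_-)\|^2=O_P(\operatorname{tr}A_+^{-1}).$$
The constraint gives $\beta-\beta^0=(-T\beta_-,\beta_-)$. Also,
$$\mathbb E\big[\|TA_-^{1/2}\|_F^2\,\big|\,G_1\big]=\|G_1^{-1}\|_F^2\operatorname{tr}A_-=O_P(m\operatorname{tr}A_-).$$
Hence $\|\beta-\beta^0\|^2=O_P(m\Gamma)=o_P(L)$.

The last term of (4) and the vector $w_+$ have norm at most one. Therefore
$$\|Mw\|=\|(I-H_+)Tw_-\|+o_P(\sqrt L).$$
The square of the main term has the law of $\omega(x)\sum_{i\le m}(1-h_i)^2g_i^2/Z^2$. The sum is $L+O_P(\sqrt L)$, which proves the claim. ∎

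We apply these results to the two families in [1], imposing the decay on the eigenvalues of the kernel matrix. In both, $S$ is Gaussian, $m\to\infty$ and $m\le N/2$.

**Example 1.** Let $\hat\mu_j\asymp j^{-2\alpha}$. The numbers $a_j$ with $m/2<j\le2m$ are comparable, and $p_{2m}\le1/2$. So $q_j\ge c$ for all $j>m/2$. Since $\sum_{j>m/2}p_j\ge m/2$, we get $\nu\asymp m$. At every fixed test point,
$$V_3=\bar V_3+O_P(m^{-1/2}V_1),\qquad\bar V_3=O(V_1).$$

**Example 2.** Let $\hat\mu_j\asymp e^{-\alpha j^\rho}$ and $m\ge2s_\lambda$. Consider test points with $\omega(x)\to\omega>0$.

Suppose $0<\rho<1$, and put $r=m^{1-\rho}$. Then $a_j\asymp a_m$ for $|j-m|\le r$, while $\sum_{i\le m}a_m/a_i$ and $\sum_{j>m}a_j/a_m$ are $O(r)$. The identity in (5) forces $\gamma\asymp a_m$, and so $\nu\asymp r$. The indices $j>m$ and $m/2<i\le m$ in $\bar V_3$ give $\bar V_3\gtrsim(m/\nu)V_1$. By Theorem 3,
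$$V_3/\bar V_3\to1\ \text{in probability},\qquad\bar V_3\asymp m^\rho\,V_1 .$$

Suppose instead that $\rho>1$. Then $\Gamma\lesssim\hat\mu_{m+1}/\hat\mu_m\to0$ and $L=m-s_\lambda+O(1)$. By Theorem 4,
$$\mathcal I(x)/(m-s_\lambda)\xrightarrow{\ d\ }\omega/Z^2 .$$
At such points, concentration holds for $\rho<1$ and fails for $\rho>1$.

## V. Two Explicit Instances

In this section, we give two concrete cases of inflation under a Gaussian sketch.

### A. Inflation at the full scale $\sigma^2/(n\lambda)$

Use the linear kernel on the unit ball of $\mathbb R^{m+1}$. Assume that $n\lambda$ is an integer and $m\lambda\le1/2$. Place $n\lambda$ design points at each of $e_1,\dots,e_m$. Place the rest at $\delta e_{m+1}$, where $\delta^2=\lambda/(m(1-m\lambda))$. Test at $x=e_{m+1}$.

**Proposition 1.** *This instance satisfies the sketch conditions in Assumption 1 of [1]. As $m\to\infty$,*
$$\frac{n\lambda}{\sigma^2}V_1(x)=\frac m{(m+1)^2},\qquad\frac{n\lambda}{\sigma^2}V_2(x)=O_P\Big(\frac1m\Big),\qquad\frac{n\lambda}{\sigma^2}V_3(x)\xrightarrow{\ d\ }\frac{Z^2}{(1+2Z^2)^2}.$$

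So the rate $\sigma^2/(n\lambda)$ cannot be improved for $|V_1-V_3|$. An error bar built from $V_2$ understates the standard deviation of the sketched predictor by a factor of order $\sqrt m$.

*Proof.* The eigenvalues are $\lambda$, with multiplicity $m$, and $\lambda/m$. Thus $s_\lambda=0$. The assumption reduces to an $O(\sqrt m)$ bound on the norm of an $m\times(m+1)$ Gaussian matrix, which holds with probability at least $1-2e^{-cm}$.

The vector $k(x)$ is along the last eigenvector and has squared norm $n\lambda/m$. This gives $V_1$, and (2) gives $V_2$.

The matrix $I-\Pi$ projects onto the line $A^{-1/2}\ker S$. Its last diagonal entry is therefore
$$\pi\overset d=\frac{Z^2}{Z^2+\chi_m^2\,(m+1)/(2m^2)}\xrightarrow{\ d\ }\frac{2Z^2}{1+2Z^2}.$$
Since $h_1/h_{m+1}=(m+1)/2$, we have
$$\mathcal I(x)=(1-\pi)^2+\frac{m+1}2\,\pi(1-\pi).$$
Multiplying by $V_1$ completes the proof. ∎

### B. The Gaussian kernel

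**Proposition 2.** *Let $K(u,v)=e^{-(u-v)^2/2}$, $X_i=i/n$ and $\lambda\ge1/n$. Then $s_\lambda=O(\log n/\log\log n)$. If $m\to\infty$ and $2s_\lambda\le m=o(\log n)$, there are deterministic points $x_n\in[2,n]$ such that*
$$\frac{V_3(x_n)}{(m-s_\lambda)\,V_1(x_n)}\xrightarrow{\ d\ }\frac1{Z^2}.$$

When $m/s_\lambda\to\infty$, this is the limit law of $\Xi_m/m$, so the Gaussian kernel asymptotically attains the bound of Theorem 1. The points $x_n$ lie outside the design interval, and the statement concerns the ratio only. Both variances may be very small there.

*Proof.* We first bound the eigenvalue ratios by multiplying by the variable, a device familiar from matrices with displacement structure [18]. Translate the design into $[-1/2,1/2]$. The RKHS consists of the functions
$$f(u)=e^{-u^2/2}\sum_{l\ge0}\frac{c_lu^l}{\sqrt{l!}},\qquad\|f\|_{\mathcal H}^2=\sum_lc_l^2 .$$
Truncating this expansion gives $\hat\mu_{j+1}\le\sum_{l\ge j}4^{-l}/l!$, which proves the bound on $s_\lambda$.

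Let $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. Let $\mathcal V_j$ be the orthogonal complement in $\mathcal H$ of the first $j-1$ empirical eigenfunctions, so that $\|f\|_n^2\le\hat\mu_j\|f\|_{\mathcal H}^2$ on $\mathcal V_j$. Division by $u$ is a bounded map from $\{g\in\mathcal H:g(0)=0\}$ into $\mathcal H$. So the elements of $\mathcal H$ of the form $uf(u)$, with $f\in\mathcal V_j$, form a closed subspace of codimension at most $j$. On it,
$$\|uf\|_n\le\tfrac12\|f\|_n,\qquad\|uf\|_{\mathcal H}^2=\sum_l(l+1)c_l^2 .$$
By the min–max principle,
$$\hat\mu_{j+1}\le\frac{\hat\mu_j}{4\kappa_j},\qquad\kappa_j=\inf\Big\{\sum_l(l+1)c_l^2:\ f\in\mathcal V_j,\ \|f\|_{\mathcal H}=1\Big\}\ge1 .$$
In particular, $\hat\mu_m\to0$ and $L=m-s_\lambda+O(1)$.

We claim that $\kappa_m\to\infty$. Otherwise, along a subsequence, there are unit vectors $f_n\in\mathcal V_m$ in a fixed compact set $\{\sum(l+1)c_l^2\le C\}$. A further subsequence converges in $\mathcal H$, hence uniformly, to a unit vector $f$. Since $\|f_n\|_n^2\le\hat\mu_m\to0$, the function $f$ vanishes on $[-1/2,1/2]$. It is analytic, so this is a contradiction. Hence
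$$\Gamma\le\frac{16}9\cdot\frac{\hat\mu_{m+1}}{\hat\mu_m}\to0 .$$

It remains to find points with $\omega(x_n)\to1$. Return to the original coordinates, and put $v_l=k(2^l)/\|k(2^l)\|$ for $1\le l\le\log_2n$. The entries of $k(x)$ are proportional to $e^{-X_i^2/2}e^{-x(n-i)/n}$. Also, $\sum_ie^{-t(n-i)/n}\asymp n/t$ for $1\le t\le2n$. Therefore
$$0\le v_l^\top v_{l'}\le C\,2^{-|l-l'|/2}.$$
The Gram matrix of the $v_l$ thus has bounded norm. Their squared projections onto the top $m$ eigenvectors of $K$ sum to at most $Cm$, so one of these is $O(m/\log n)=o(1)$.

Let $x_n=2^l$ for that $l$. Since $1/b_j$ is nondecreasing in $j$, passing from $k(x_n)$ to $w$ can only increase the fraction of mass beyond index $m$. So $\omega(x_n)\to1$, and Theorem 4 applies. ∎

## VI. Concluding Remarks

Under the assumption of [1], the surrogate $V_2$ stays within a constant factor of the exact variance. The variance of the sketched predictor can be of order $m$ times larger, and for Gaussian sketches at a fixed point this order is the worst possible.

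Several questions remain. We do not know whether the shift by $1$ in Theorem 1 can be removed. Theorems 3 and 4 do not cover spectra with $\nu$ bounded and $\Gamma$ bounded away from zero, such as $\rho=1$ in Example 2. Finally, our upper bounds use rotation invariance, so sub-Gaussian and Hadamard sketches would need a different argument. The lower bounds in Theorems 1 and 2 already apply to them whenever they have full row rank.

## APPENDIX

We prove Theorem 3 by the standard leave-one-out method. The main work is to obtain moment bounds that involve $\nu$ but not $m$ or $N$.

### A. A deterministic bound

We have $q_jb_j\le\lambda+\sqrt\gamma/2$ and
$$\frac{p_i}{b_i}=\frac{\hat\mu_i}{\hat\mu_i^2+\lambda\hat\mu_i+\gamma}\le\frac1{\lambda+2\sqrt\gamma}.$$
Also, $\lambda^2p_i^2/b_i^2\le p_i^2$ and $\gamma p_i^2/b_i^2\le p_iq_i$. Together these give
$$q_j^2b_j^2\,\frac{p_i^2}{b_i^2}\le\min\{1,2p_i\}.\tag{8}$$
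Summing over $i$ proves $\bar V_3\le(1+2m/\nu)V_1$.

### B. Moments of the inverse

Replace $A$ by $A/\gamma$, which changes neither $P$ nor $\Pi$. From now on, $a_j=p_j/q_j$. Let $g_j$ be the columns of $S$. For a set $J$ of indices, put
$$R_J=\Big(\sum_{j\notin J}a_jg_jg_j^\top\Big)^{-1}.$$
We omit braces in subscripts, and write $R=R_\emptyset$.

Write $Y=O_*(t)$ if, for every fixed $r$, we have $\|Y\|_{L^r}\le C_rt$ whenever $\nu\ge C_r$, with $C_r$ depending only on $r$. By the Hölder and Minkowski inequalities, such bounds can be multiplied and summed. The final estimate uses only finitely many $r$.

**Lemma 2.** *If $|J|\le3$, then $\operatorname{tr}R_J=O_*(1)$ and $\|R_J\|_F=O_*(\nu^{-1/2})$.*

*Proof.* Call $j$ large if $a_j\ge1/8$, and small otherwise. Put
$$\nu_1=\sum_{\rm large}q_j,\qquad\nu_2=\sum_{\rm small}p_j .$$
Then $\nu\le\nu_1+\nu_2\le9\nu$, and there are $m+\nu_1-\nu_2$ large indices.

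Make each large index a group of its own. The small $a_j$ sum to at least $\nu_2$, so we can greedily form $\lfloor2\nu_2\rfloor$ further disjoint groups, each with total weight in $[1/8,1/4)$. Discard the groups that meet $J$. This leaves $N'$ groups, with total weights $\tilde a_l\ge1/8$, such that
$$N'-m\ge\nu-4,\qquad\sum_l\frac1{\tilde a_l}\le9\nu_1+16\nu_2\le C\nu .$$

Pick one index $j_l$ from each group, with probability proportional to $a_j$ and independently of $S$. Put $\tilde W=\sum_l\tilde a_lg_{j_l}g_{j_l}^\top$. Then $\mathbb E[\tilde W\mid S]\preceq R_J^{-1}$. By operator convexity of the inverse, $R_J\preceq\mathbb E[\tilde W^{-1}\mid S]$. By Jensen's inequality, it suffices to prove both bounds for $\tilde W^{-1}$.

We have $\tilde W=G\tilde AG^\top$, where $G$ is an $m\times N'$ standard Gaussian matrix. Since $h^\top\tilde W^{-1}h=\min\{\beta^\top\tilde A^{-1}\beta:G\beta=h\}$,
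$$\tilde W^{-1}\preceq(G^\dagger)^\top\tilde A^{-1}G^\dagger .$$
With $Y=G^\dagger(G^\dagger)^\top$, it follows that
$$\operatorname{tr}\tilde W^{-1}\le\sum_l\frac{Y_{ll}}{\tilde a_l},\qquad\|\tilde W^{-1}\|_F^2\le\sum_{l,l'}\frac{Y_{ll'}^2}{\tilde a_l\tilde a_{l'}}.\tag{9}$$

The nonzero eigenvalues of $Y$ are those of $(GG^\top)^{-1}$. Put $d=N'-m+1$. By the Bartlett decomposition, the diagonal entries of $(GG^\top)^{-1}$ have law $1/\chi_d^2$. The off-diagonal entries have law $Z/(\chi_{d+1}\chi_d^2)$, with independent factors. Using $\nu\le m$,
$$\operatorname{tr}Y=O_*(m/\nu),\qquad\|Y\|_F=O_*(m\nu^{-3/2}).$$

The law of $Y$ is invariant under orthogonal conjugation. Given its eigenvalues, a diagonal entry has $L^r$ norm at most $C_r\operatorname{tr}Y/N'$, and an off-diagonal entry at most $C_r\|Y\|_F/N'$. So $Y_{ll}=O_*(\nu^{-1})$, and $Y_{ll'}=O_*(\nu^{-3/2})$ for $l\ne l'$. Substituting in (9) proves the lemma. ∎

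Put $\tau_j=g_j^\top R_jg_j$ and $\theta_j=q_j+p_j\tau_j$, so that $1+a_j\tau_j=\theta_j/q_j$.

**Lemma 3.** *We have $\theta_j^{\pm1}=O_*(1)$ and $\tau_j-1=O_*(\nu^{-1/2})$.*

*Proof.* Lemma 2 gives $\tau_j=O_*(1)$. The Sherman–Morrison formula gives $a_j\tau_j=\Pi_{jj}/(1-\Pi_{jj})$.

The matrix $I-\Pi$ projects onto $A^{-1/2}\ker S$. It therefore has the law of the projection $\Pi$ for the weights $1/a_j$ and a Gaussian sketch with $N-m$ rows. That dual problem exchanges $p_j$ with $q_j$ and has the same $\nu$. Its $\tau_j$ has the law of our $1/\tau_j$. Hence $1/\tau_j=O_*(1)$. Since $\theta_j$ lies between $1$ and $\tau_j$, the first claim follows.

Let $\tau=\operatorname{tr}R$. Given $R_j$, the $L^r$ norm of $\tau_j-\operatorname{tr}R_j$ is at most $C_r\|R_j\|_F$. Also, $0\le\operatorname{tr}R_j-\tau\le\|R_j\|$. So $\tau_j-\tau=O_*(\nu^{-1/2})$.

Since $\operatorname{tr}\Pi=m$,
$$0=\sum_j(\Pi_{jj}-p_j)=\sum_j\frac{p_jq_j}{\theta_j}(\tau_j-1).$$
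Solving for $\tau-1$, and applying Jensen's inequality to the denominator, gives
$$|\tau-1|\le\Big(\sum_j\frac{p_jq_j}\nu\,\theta_j\Big)\Big(\sum_j\frac{p_jq_j}\nu\,\frac{|\tau_j-\tau|}{\theta_j}\Big)=O_*(\nu^{-1/2}).\qquad∎$$

### C. Proof of Theorem 3

Write $k=k(x)=Bw$. By homogeneity, assume $\sum_jq_j^2k_j^2=\nu$. Put
$$z_J=R_J\sum_{j\notin J}k_jg_j,\qquad z=z_\emptyset,\qquad\delta_j=\frac{1+q_j|k_j|}{\sqrt\nu}\le2 .$$
As with $R_J$, a subscript on $z$ lists deleted columns.

*Step 1: stability.* Let $|J|\le2$ and $j\notin J$. We have
$$R_Jg_j=\frac{R_{J\cup j}\,g_j}{1+a_jg_j^\top R_{J\cup j}\,g_j},$$
and the denominator is at least $\theta_j/q_j$. So
$$\|R_Jg_j\|=O_*(q_j\nu^{-1/2}).\tag{10}$$
Changing the signs of columns preserves $R_J$ and the law of $S$. Khintchine's inequality and (10) therefore give $\|z_J\|=O_*(1)$. For $|J|\le1$, it follows that
$$z_J-z_{J\cup j}=(k_j-a_jg_j^\top z_{J\cup j})\,R_Jg_j\quad\text{has norm }O_*(\delta_j).\tag{11}$$

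Let $\eta_j=g_j^\top z_j$. Since $Pk=AS^\top z$, the identity in (11) gives
$$(Pk)_j=p_j(k_j+\zeta_j),\qquad\zeta_j=\frac{\eta_j+q_j(\tau_j-1)k_j}{\theta_j}=\eta_j+O_*(\delta_j).\tag{12}$$

*Step 2: linear forms.* For a deterministic vector $e$, we claim that
$$\Big\|\sum_je_j\zeta_j\Big\|_{L^2}\le C\|e\|_2.\tag{13}$$
The terms of (12) containing $\tau_j-1$ contribute at most $C\nu^{-1/2}\sum_j|e_j|q_j|k_j|\le C\|e\|_2$. The rest is
$$\sum_{i\ne j}e_jk_i\,\frac{g_j^\top R_jg_i}{\theta_j}.$$
The $(i,j)$ summand is odd in $g_i$ and in $g_j$, and even in every other column. So summands with different unordered pairs are orthogonal. By (10), each has $L^2$ norm at most $C|e_j|q_i|k_i|\nu^{-1/2}$. This proves (13).

*Step 3: quadratic forms.* For deterministic $c_j\ge0$, we claim that
$$\Big\|\sum_jc_j(\zeta_j^2-\|z\|^2)\Big\|_{L^2}\le C\big(\|c\|_2+\nu^{-1/2}\|c\|_1\big).\tag{14}$$
By (11) and (12), $\zeta_j^2-\|z\|^2=\Delta_j+O_*(\delta_j)$, where $\Delta_j=\eta_j^2-\|z_j\|^2=O_*(1)$.

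For $i\neq j$, define $\Delta_i^j=(g_i^\top z_{ij})^2-\|z_{ij}\|^2$. Both $\Delta_i$ and $\Delta_i^j$ have mean zero over $g_i$, and $\Delta_i^j$ does not involve $g_j$. Moreover, $\Delta_i-\Delta_i^j=O_*(\delta_j)$ by (11), since $z_i-z_{ij}$ is independent of $g_i$. Thus
$$|\mathbb E\Delta_i\Delta_j|=\big|\mathbb E(\Delta_i-\Delta_i^j)(\Delta_j-\Delta_j^i)\big|\le C\delta_i\delta_j .$$
The left side of (14) is therefore at most $C(\|c\|_2+\sum_jc_j\delta_j)$. By Cauchy–Schwarz, $\sum_jc_j\delta_j\le\nu^{-1/2}\|c\|_1+\|c\|_2$. This proves (14).

*Step 4: conclusion.* The vector $S^\top z=A^{-1}Pk$ is orthogonal to $k-Pk\in\ker S$. By (12), this says
$$\sum_jp_jq_j\zeta_j^2=\nu+\sum_jq_j(q_j-p_j)k_j\zeta_j .$$
Apply (13) on the right, and (14) with $c_j=p_jq_j$ on the left. We obtain
$$\big\|\,\|z\|^2-1\big\|_{L^2}\le C\nu^{-1/2}.$$
Hence (14) also holds with $1$ in place of $\|z\|^2$.

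Now take $c_j=p_j^2/b_j^2$. Since $Mw=B^{-1}Pk$, our normalization gives
$$\frac{n^2}{\sigma^2}(V_3-\bar V_3)=2\sum_j\frac{p_j^2w_j}{b_j}\,\zeta_j+\sum_jc_j(\zeta_j^2-1).$$
By (8), $\max_jc_j\le\|w\|^2/\nu$. So (13) bounds the first sum in $L^2$ by $C\nu^{-1/2}\|w\|^2$. Also, $\|c\|_2\le\nu^{-1/2}\|w\|\,\|c\|_1^{1/2}$, so the second sum has $L^2$ norm at most $C\nu^{-1/2}(\|w\|^2+\|c\|_1)$.

Finally, $\|w\|^2=n^2V_1/\sigma^2$ and $\|c\|_1\le n^2\bar V_3/\sigma^2$. This proves Theorem 3. ∎
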